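\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\NPpoly}{\mathsf{NP/poly}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\title{Sharp Limits for Efficient Zetetic Agents,\\ Assuming $\NP\not\subseteq\Ppoly$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rational inquirer, it is often held, does not ask a question whose answer follows from what it already knows. Defeasible erotetic calculi formalize this norm in the hope that it can guide artificial agents. We determine how far a polynomial-time agent can obey it. The agent has an arbitrary propositional knowledge base and asks yes--no questions in its vocabulary. Its aim is to obtain information that entails the truth values of $k$ given atoms. Unless $\NP\subseteq\Ppoly$, the best probability it can guarantee of doing so without asking a defeated question is $(1+o(1))(\log_2 k)/k$. If $\ell=o(k)$ defeated questions are forgiven, the optimum is $(1+o(1))(\ell+\log_2 k)/k$. If $\gamma k$ are forgiven, where $0<\gamma<1$ and $1/\gamma$ is not an integer, it tends to $1/\lceil 1/\gamma\rceil$. These values are attained by an agent that never consults its knowledge base. Under the same assumption, the best guaranteed chance of raising even one undefeated yes--no question tends to $1/2$ as $k$ grows. The assumption is necessary: if it fails, an agent with polynomial advice can obey the norm perfectly.
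\end{abstract}

\section{Agents, Ignorance, and Computation}

Epistemologists and designers of artificial agents share an interest in when it makes sense to ask a question. One answer is that the inquirer must be ignorant. There is something amiss in wondering about a matter that one's knowledge has already closed (Friedman, 2017; Whitcomb, 2017). For an artificial agent the point is also practical, since an experiment whose outcome follows from its knowledge base is a wasted experiment.

Inferential Erotetic Logic (IEL) builds this requirement into its relations of evocation and strong erotetic implication (Wi\'sniewski, 1994, 1995). Millson (2020) calls the loss of a license to ask, through possession of an answer, \emph{erotetic defeat}. He proposes a decidable sequent calculus that tracks it, extending that of Millson (2019), as a basis for the design of inquiring or \emph{zetetic} agents. Such an agent would derive subordinate questions from its principal question and its knowledge, and drop each one when it is defeated. He leaves open which strategies should drive this process, and he notes that the definition of defeat assumes logical omniscience.

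Can an agent that is not logically omniscient conform to the norm? Recognizing defeat is $\coNP$-hard, but that does not decide the matter. An agent chooses its own questions, and it may be able to avoid defeat without recognizing it. If its knowledge leaves at least two possibilities open, then the parity of a random set of atoms is an open question at least half of the time. This takes no reasoning at all. One would expect an agent that inspects its knowledge base, runs a theorem prover for a while, and tailors its questions to the results to be able to promise more.

We show that, unless $\NP\subseteq\Ppoly$, it cannot, and we determine what can be promised. Our agents ask questions in the vocabulary of a propositional knowledge base and are judged by their probability of success on the worst such base. Call an agent \emph{blind} if it ignores its knowledge base. Theorem~\ref{thm:blind} says that, for a fixed principal question, blind agents match efficient ones on a wide class of criteria. Theorem~\ref{thm:one} deduces that one half is asymptotically the best chance of raising an open yes--no question.

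The main result, Theorem~\ref{thm:main}, concerns whole inquiries. Suppose the principal question asks for the truth values of $k$ atoms, and counts as settled once the agent's information entails them. Under the same assumption, the best guaranteed probability of settling it by yes--no questions, at most $\ell=o(k)$ of which are defeated when asked, is
\[
(1+o(1))\,\frac{\ell+\log k}{k}.
\]
(Throughout, $\log$ is to base two.) When $\ell$ is a constant fraction of $k$, the optimum climbs a staircase with steps at $\ldots,\frac14,\frac13,\frac12$. To guarantee a fixed probability above one half, an agent must be forgiven $k-O(\log k)$ defeated questions. Simply asking about every atom incurs at most $k-1$.

Earlier work in IEL concerns the existence of calculi and of decompositions. Wi\'sniewski (1994) reduces questions to sequences of implied yes--no questions, Wi\'sniewski (2016) axiomatizes propositional evocation, and Cordes (2021) shows that first-order evocation has no calculus. These results do not bound the performance of an agent that selects its own questions.

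The closest technical work concerns \emph{witness isolation}, the task of strengthening a satisfiable formula so that exactly one model survives. Valiant and Vazirani (1986) do this with probability $\Omega(1/k)$, for $k$ atoms, using random parities. Dell, Kabanets, van Melkebeek and Watanabe (2013), adapting Ko's (1983) use of solved instances as advice, show that a constant probability above $2/3$ would give $\NP\subseteq\Ppoly$. Ben Daniel (2026a) extends this to every positive constant (see also Kudria and Luo, 2026), and Ben Daniel (2026b) extends it to $k^{-\delta}$, $\delta<1$, for isolation by linear equations. We borrow both the random parities and the use of solved instances. Our problem differs from isolation in two ways. The model that must survive is chosen by nature, and the norm constrains every step of an adaptive process. The rate is different too: an inquirer gains a factor $\log k$ over the familiar $1/k$ by asking questions whose answer is very probably ``no.'' We know of no earlier bounds for this problem.

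We first define agents and their guarantees (\S\ref{sec:defs}). We then construct the blind agents (\S\ref{sec:blind}) and prove that no efficient agent improves on them (\S\ref{sec:main}). An exact calculation for two atoms (\S\ref{sec:example}) and some open questions (\S\ref{sec:concl}) close the paper.

\section{Erotetic Inferences and Zetetic Agents}\label{sec:defs}

Formulas are those of classical propositional logic, and $\vDash$ is classical entailment. A question $Q=\,?\{B_1,\ldots,B_m\}$ is given by its set $dQ$ of direct answers. We write $?B$ for the yes--no question $?\{B,\neg B\}$.

\begin{definition}[Evocation]
A set of formulas $X$ \emph{evokes} $Q$ iff $X\vDash\bigvee dQ$ and $X\nvDash B$ for every $B\in dQ$.
\end{definition}

For $u\in\{0,1\}^k$, let $A_u$ be the conjunction of literals saying that the atoms $p_1,\ldots,p_k$ have the values $u$. The principal question will be $Q_k=\,?\{A_u: u\in\{0,1\}^k\}$.

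\begin{definition}[Knowledge Bases]
A \emph{knowledge base} $X$ is a finite set of formulas. Its \emph{vocabulary} consists of its atoms together with $p_1,\ldots,p_k$. A \emph{world} of $X$ is a valuation of this vocabulary that satisfies $X$. We call $u$ \emph{live} if $A_u$ holds in some world. We call $X$ \emph{tight} if, for each live $u$, there is exactly one such world, written $w_u$.
\end{definition}

Thus $X$ evokes $Q_k$ just in case at least two strings are live.

\begin{definition}[Agents]
An \emph{agent} receives $k$, an \emph{allowance} $\ell\in\{0,\ldots,k\}$, and a knowledge base $X$. It asks questions $?B$ in the vocabulary of $X$, one at a time, and eventually halts. Its choices may depend on earlier replies and on coin tosses. In a \emph{run} at a world, each reply is the answer true at that world.

An agent is \emph{efficient} if, whatever the replies, its running time is polynomial in $k+|X|$, where $|X|$ is the length of $X$. It may use advice of polynomial length depending only on $k,\ell,|X|$. An agent is \emph{blind} if it ignores $X$ and its questions mention only $p_1,\ldots,p_k$.
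\end{definition}

Advice represents any amount of prior training, provided that the result is of manageable size. It strengthens our negative results, and the agents of \S\ref{sec:blind} do not use it. We count uniform choices from finite sets as coin tosses. Fair coins simulate them with exponentially small error.

\begin{definition}[Lapse, Success, Guarantee]
Let $Y$ consist of $X$ and the replies received so far. Asking $?B$ is a \emph{lapse} if $Y\vDash B$ or $Y\vDash\neg B$; otherwise the question is \emph{open}. A run \emph{settles} $Q_k$ if its final $Y$ entails some $A_u$. It \emph{succeeds} if it settles $Q_k$ with at most $\ell$ lapses.

An agent's \emph{guarantee} at $(k,\ell)$ is the infimum of its probability of success, over all $X$ that evoke $Q_k$ and all worlds of $X$. We write $V(k,\ell)$ for the supremum of the guarantees of efficient agents.
\end{definition}

A lapse is a failure of $Y$ to evoke $?B$. In the terms of Millson (2020), it is the defeat of a sequent with antecedent $Y$ and defeater set $\{\{B\},\{\neg B\}\}$. Nothing below depends on the rules of a particular calculus.

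\begin{fact}[Omniscient Agents]\label{fact:omni}
If $\NP\subseteq\Ppoly$, then $V(k,\ell)=1$ for all $k,\ell$.
\end{fact}

Indeed, the agent can then decide entailment. It goes through $?p_1,\ldots,?p_k$ in order and asks each question that is still open.

Three features of the definitions deserve comment. First, settlement is a matter of entailment, just as defeat is. We do not require the agent to name the answer that its information entails.

Second, some restriction on vocabulary is needed. Suppose an agent could use fresh atoms. It could ask $?(p_i\leftrightarrow\neg D_i)$ for each $i$, where the $D_i$ are long random conjunctions of fresh literals. These questions are open and exclude no $A_u$, yet with high probability they reveal the true $u$. The agent could then finish by asking $?A_u$. This would circumvent the norm by importing irrelevant ignorance.

Third, one might demand relevance as well as openness. Following Wi\'sniewski (1994), $Q_k$ \emph{strongly implies} $?B$ on the basis of $Y$ if, for each $B'\in\{B,\neg B\}$, there is a nonempty proper subset $Z$ of $dQ_k$ with $Y,B'\vDash\bigvee Z$ and $Y\nvDash\bigvee Z$. A strongly implied question is clearly open. Conversely, an open question about $p_1,\ldots,p_k$ is strongly implied: take $Z=\{A_u:A_u\vDash B'\}$. Our lower bounds on $V$ come from blind agents. So all our values for $V$ are unchanged if every question that is not strongly implied counts as a lapse.

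\section{Two Blind Agents}\label{sec:blind}

In this section $x\in\{0,1\}^k$ gives the actual values of $p_1,\ldots,p_k$. The other live strings are \emph{rivals}, and $n$ is their number, so that $1\le n<2^k$. A blind agent's question is open iff some rival gives the same earlier replies as $x$ and a different reply now. Its run settles $Q_k$ iff no rival gives all the same replies as $x$.

A \emph{parity} is a linear map $\{0,1\}^k\to\{0,1\}$ over the two-element field. It is expressed by a formula of size $O(k^2)$. Let $f_1,f_2,\ldots$ be independent, uniformly random parities, and put
\[
R_i=\{y: y\text{ is a rival and } f_h(y)=f_h(x)\text{ for all }h\le i\}.
\]
For distinct rivals $y,y'$, the vectors $y+x$ and $y'+x$ are linearly independent. Hence the bits $f_h(y)+f_h(x)$ and $f_h(y')+f_h(x)$, for all $h$, are independent and uniform.

\subsection{Guessing the number of rivals}

\begin{lemma}[Large Allowances]\label{lem:large}
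Let $b=\lceil\log k\rceil$ and $\ell>2b+2$. There is an efficient blind agent with guarantee at least $(1-3/k)/K$, where $K=\lceil k/(\ell-2b-2)\rceil$.
\end{lemma}

\begin{proof}
The agent picks $j\in\{1,\ldots,K\}$ uniformly, asks for the values of $f_1,\ldots,f_d$ with $d=\lceil jk/K\rceil+b$, and halts. With probability $1/K$ we have $(j-1)k/K\le\log n<jk/K$. Suppose so.

The run fails to settle $Q_k$ with probability at most $n2^{-d}\le 2^{-b}$. Question $i$ is a lapse iff $R_{i-1}\setminus R_i$ is empty. By Chebyshev's inequality this has probability at most $2^i/n$. So, except with probability $2^{1-b}$, all questions with $i\le\log n-b$ are open. The remaining questions number at most
\[
d-\log n+b+1\le k/K+2b+2\le\ell .\qedhere
\]
\end{proof}

\subsection{Long shots}

With a small allowance, this agent would have to guess $\log n$ almost exactly. It is better to let the replies determine when to stop. Our second agent interrupts its parity questions with \emph{long shots}, questions that are rarely answered ``yes.'' Such an answer eliminates almost all remaining rivals at once. Each long shot therefore serves a range of about $\log k$ values of $\log n$.

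\begin{lemma}[Small Allowances]\label{lem:small}
There is an efficient blind agent with guarantee at least $(1-o(1))(\ell+\log k)/k$ as $k\to\infty$, uniformly for $0\le\ell\le(\log k)^2$.
\end{lemma}

\begin{proof}
Take $k$ large and put
\[
b=\lceil\sqrt{\log k}\,\rceil,\quad z=\ell+\lfloor\log k\rfloor-4b,\quad K=\lceil k/z\rceil+1,\quad M=K+\lceil K/b\rceil,\quad d_j=(j-1)z.
\]
Then $M=(1+o(1))k/(\ell+\log k)$ and $2^b\le k2^{-b}\le M\le k$. Call the numbers $K+1,\ldots,M$ \emph{spare}. They form a fraction $\sigma\ge 1/(b+1)\ge 2^{-b}$ of $\{1,\ldots,M\}$.

\emph{The agent.} It draws $q=\lceil5\log k\rceil$ further random parities, whose values at $u$ form the \emph{tag} of $u$. It also draws a table assigning an independent uniform number in $\{1,\ldots,M\}$ to each of the $2^q$ tags. Let $H(u)$ be the number assigned to the tag of $u$. At stage $j=1,\ldots,K$, the agent first asks, in order, for those of $f_1,\ldots,f_{d_j}$ that it has not yet asked for. It then asks the long shot ``Is $H=j$?'' It halts if the reply is ``yes'' or if $j=K$. Since $2^q\le2k^5$, the questions can be written as formulas in polynomial time.

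\emph{An estimate.} Call a rival \emph{free} if its tag differs from that of $x$. Let $R$ be $R_i$ or $R_{i-1}\setminus R_i$, and let $W\subseteq\{1,\ldots,M\}$ be a fixed nonempty set of density $\delta$. We claim that
\begin{equation}\label{eq:second}
\Pr[\text{no free rival }y\in R\text{ has }H(y)\in W]\le\frac{2^{i+1}}{n\delta}+\frac{2}{k^4}.
\end{equation}
A given rival qualifies with probability $\pi=2^{-i}\delta(1-2^{-q})\ge2^{-i-1}\delta$. Two given rivals both qualify and have different tags with probability at most $\pi^2$. They both qualify and have the same tag with probability $2^{-2i}\delta(1-2^{-q})2^{-q}\le2\pi^2/k^4$, since $\delta\ge1/k$. So the number of qualifying rivals has mean $n\pi$ and variance at most $n\pi+2(n\pi)^2/k^4$. Chebyshev's inequality gives \eqref{eq:second}.

\emph{Three likely events.} Call stage $j$ \emph{vacant} if no free rival $y\in R_{d_j}$ has $H(y)=j$. Let $j^*$ be the least $j$ with $n2^{-d_j}\le M2^{-b}$, and let $d=d_{j^*}$. We have $j^*\le K$ because $d_K\ge k$. Each of the following holds with probability $1-o(1)$.
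\begin{itemize}
\item[(a)] Stage $j^*$ is vacant.
\item[(b)] For every vacant stage $j$, all rivals in $R_{d_j}$ are free.
\item[(c)] If $j^*>1$, then for each $i$ with $1\le i\le d-\ell+1$, some free rival in $R_{i-1}\setminus R_i$ has a spare value of $H$.
\end{itemize}
Event (a) fails with probability at most $n2^{-d}/M\le2^{-b}$.

For (b), fix $j$. If $n2^{-d_j}\le k^3$, then $R_{d_j}$ contains a rival that is not free with probability at most $k^32^{-q}\le k^{-2}$. Otherwise, by \eqref{eq:second}, stage $j$ is vacant with probability at most $4k^{-2}$. There are at most $k$ stages, so (b) fails with probability at most $4/k$.

For (c), the minimality of $j^*$ gives $n>2^{d-z}M2^{-b}\ge2^{d-\ell+2b}$. Summing \eqref{eq:second} over the $O(k)$ values of $i$ bounds the probability of failure by
\[
\frac{2^{d-\ell+3}}{n\sigma}+O(k^{-3})\le2^{3-b}+O(k^{-3}).
\]

\emph{Success.} When (a)--(c) hold, let $J\le j^*$ be the first vacant stage. Once the parities and tags are fixed, neither these events nor $J$ depend on the table entry for the tag of $x$. So with probability $(1-o(1))/M$, they all hold and $H(x)=J$. We show that the run then succeeds.

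It halts at stage $J$. That stage is vacant, so by (b) no rival gives all the same replies as $x$, and $Q_k$ is settled. If $J=1$, a single question has settled $Q_k$, and so it was open. Suppose $J>1$. Each long shot before the last is open, because its stage is not vacant. A rival with a spare value answers ``no'' to every long shot. So by (c), each parity question with $i\le d-\ell+1$ is open. If $\ell\ge1$, this leaves at most $\ell-1$ parity questions and the last long shot. If $\ell=0$, it leaves only the last long shot. That question is open too, because the rival supplied by (c) for $i=d+1$ lies in $R_d\subseteq R_{d_J}$ and answers it ``no.''
\end{proof}

\section{Main Results}\label{sec:main}

We now show that consulting the knowledge base does not improve these guarantees. The working assumption is $\NP\not\subseteq\Ppoly$. We use the stronger assumption $\coNP\not\subseteq\NPpoly$ only to make the hard knowledge bases polynomially small in $k$. Both hold unless the polynomial hierarchy collapses (Karp and Lipton, 1980; Yap, 1983).

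Three lemmas are needed. The first provides satisfiable and unsatisfiable formulas that look alike. Its proof is a standard minimax and sampling argument (Lipton and Young, 1994; compare Drucker, 2015). Its one-sided form for nondeterministic circuits is in the manner of Rudich (1997).

Consider formulas of length at most $\lambda^2$ over a fixed block of $\lambda$ atoms. Let $U_\lambda$ contain those satisfied by exactly one valuation of the block, called their \emph{solution}. Let $N_\lambda$ contain the unsatisfiable ones. A \emph{test} is a Boolean circuit that takes coded formulas as input. A nondeterministic test has additional inputs, and accepts if some setting of them yields the output $1$.

\begin{lemma}[Indistinguishable Formulas]\label{lem:hard}
Suppose $\NP\not\subseteq\Ppoly$. For every $c$ there are infinitely many $\lambda$ for which there are distributions $\cU$ on $U_\lambda$ and $\cN$ on $N_\lambda$ such that
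\[
\Pr_{\psi\sim\cN}[C\text{ accepts }\psi]\le\Pr_{\varphi\sim\cU}[C\text{ accepts }\varphi]+\lambda^{-c}
\]
for every deterministic test $C$ of size at most $\lambda^c$. If $\coNP\not\subseteq\NPpoly$, the same holds for nondeterministic tests.
\end{lemma}

\begin{proof}
Suppose the conclusion fails for some $c$ and all large $\lambda$, and put $\varepsilon=\lambda^{-c}$. Consider the finite zero-sum game in which one player picks a test $C$ of size at most $\lambda^c$, the other picks $(\varphi,\psi)\in U_\lambda\times N_\lambda$, and the first receives $C(\psi)-C(\varphi)$. The expected payoff against a mixed strategy of the second player depends only on its two marginals. So some test earns more than $\varepsilon$ against it. By the minimax theorem, some distribution on tests has $\E\,C(\psi)>\E\,C(\varphi)+\varepsilon$ for all pairs.

Let $a=\max_{\varphi\in U_\lambda}\E\,C(\varphi)$. There are $2^{\mathrm{poly}(\lambda)}$ formulas. By Hoeffding's inequality and a union bound, some list of polynomially many tests approximates $\E\,C$ to within $\varepsilon/3$ on all of them. Accept a formula when at least a fraction $a+\varepsilon/2$ of the listed tests accept it. This is a polynomial-size test of the same kind, since the threshold condition is monotone. It accepts all of $N_\lambda$ and none of $U_\lambda$.

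Valiant and Vazirani (1986) give a randomized polynomial-time map that always sends unsatisfiable formulas to unsatisfiable ones, and sends each satisfiable formula to a uniquely satisfiable one with inverse-polynomial probability. Repeat it polynomially often. By a union bound, we can fix coins for which every satisfiable input of a given length has a uniquely satisfiable image. Pad the images to a common, polynomially large $\lambda$ by conjoining the negations of unused atoms. The input is then unsatisfiable iff our test accepts all its images. This gives $\NP\subseteq\Ppoly$ in the deterministic case and $\coNP\subseteq\NPpoly$ in the nondeterministic case.
\end{proof}

\begin{fact}[Replacement]\label{fact:replace}
Let $c,\lambda,\cU,\cN$ be as in Lemma~\ref{lem:hard}. Draw $m$ formulas independently of each other and of some further random data. Suppose that, for each value of the further data, an event is decided from the $m$ formulas by a test of the relevant kind and of size at most $\lambda^c$. Then its probability when the formulas come from $\cN$ exceeds its probability when they come from $\cU$ by at most $m\lambda^{-c}$.
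\end{fact}

To see this, change the distribution of one formula at a time, and apply the lemma with everything else held fixed. The further data may include other formulas \emph{together with their solutions}. A test may thus know many worlds of a knowledge base, although the agent it simulates is given none.

The next two lemmas are combinatorial. Take a finite tree in which every internal node has two children, and place the members of a set $S$ at its leaves. A leaf may hold any number of them. Each step on the path from the root to a leaf has a \emph{side set}: the members of $S$ below the child not taken.

\begin{lemma}[Counting Leaves]\label{lem:count}
Let $s=|S|$, let $a>0$ be real, and let $\ell\ge0$ be an integer. The number of leaves with at most $\ell$ side sets of size less than $a$ is at most $2^\ell$ if $s<a$, and at most $2^{\ell+1}s/a$ if $s\ge a$.
\end{lemma}

\begin{proof}
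Call a set or subtree \emph{small} if it holds fewer than $a$ members of $S$. If $s<a$, all side sets are small. The leaves in question then have depth at most $\ell$, so there are at most $2^\ell$ of them.

For $s\ge a$ we use induction on the tree, for all $\ell$ at once. The case of a single leaf is immediate. If neither subtree of the root is small, add their bounds. If both are small, all side sets are small, and the count is again at most $2^\ell$. Finally, suppose exactly one is small. It contributes at most $2^\ell$ leaves. Every leaf of the other subtree acquires a small side set at the first step. That subtree therefore contributes nothing if $\ell=0$, and at most $2^\ell s/a$ otherwise. The total is at most $2^{\ell+1}s/a$.
\end{proof}

The following consequence is the source of the bound on whole inquiries. It says that an inquiry which settles the principal question would almost always have made too many lapses, had a suitably large random portion of the rivals been absent.

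\begin{lemma}[Thinning]\label{lem:thin}
Let $x$ be uniform in $S$. Let $S'\subseteq S$ be a random set such that, given $x$, each $y\ne x$ lies in $S'$ with probability at most $\rho>0$. Suppose $\kappa=(\ell+1)2^{\ell+1}\rho\le1$. The probability that $x$ is alone at its leaf and all but at most $\ell$ of its side sets meet $S'$ is at most
\[
\frac{2^\ell}{|S|}+\kappa\Bigl(1+\ln\frac1\kappa\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\mu(x)$ be the size of the $(\ell+1)$st smallest side set of $x$, or $\infty$ if there are at most $\ell$ side sets. When $\mu(x)$ is finite, the event requires one of the $\ell+1$ smallest side sets to meet $S'$. So in every case its probability given $x$ is at most
\[
\min\{1,(\ell+1)\rho\,\mu(x)\}=\int_0^1\mathbf 1\Bigl[\mu(x)\ge\frac{t}{(\ell+1)\rho}\Bigr]\,dt .
\]
Now $\mu(x)\ge a$ says that at most $\ell$ side sets have size less than $a$. Distinct members of $S$ that are alone occupy distinct leaves. By Lemma~\ref{lem:count}, the probability that $x$ is alone and $\mu(x)\ge a$ is therefore at most $2^\ell/|S|+2^{\ell+1}/a$. Averaging over $x$ bounds the probability of the event by
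\[
\frac{2^\ell}{|S|}+\int_0^1\min\{1,\kappa/t\}\,dt ,
\]
which is the stated quantity.
\end{proof}

We first compare efficient and blind agents in general. Fix an agent's coins and a tight knowledge base with live set $L$. For $u\in L$, let $\tau_u$ be the binary string of replies received at $w_u$. For fixed $k$ and $\ell$, a \emph{criterion} is any polynomial-time decidable property of $(x,L,(\tau_u)_{u\in L})$, where $w_x$ is the actual world.

Success is a criterion. The $h$th question is open iff some $\tau_u$ first differs from $\tau_x$ at position $h$, and $Q_k$ is settled iff $\tau_u\ne\tau_x$ for every other $u\in L$. Criteria can also express limits on the number of questions, or requirements on how many live answers each question eliminates.

\begin{theorem}[Blindness]\label{thm:blind}
Suppose $\NP\not\subseteq\Ppoly$, and fix $k$, $\ell$ and a criterion. Suppose an efficient agent meets the criterion with probability at least $\theta$ at every world of every tight knowledge base that evokes $Q_k$. Then, for every $\varepsilon>0$, some blind agent does so with probability at least $\theta-\varepsilon$.
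\end{theorem}

\begin{proof}
Call the efficient agent $\alpha$. Apply Lemma~\ref{lem:hard}, with $c$ and then $\lambda$ sufficiently large. For $L\subseteq\{0,1\}^k$, let
\[
X_L=\{A_u\to\varphi_u:u\in\{0,1\}^k\},
\]
where the $\varphi_u$ are drawn independently, from $\cU$ if $u\in L$ and from $\cN$ otherwise, on one block of new atoms. For nonempty $L$, this base is tight with live set $L$. The world $w_u$ consists of $u$ and the solution of $\varphi_u$.

The blind agent draws an imaginary base $X_{\{0,1\}^k}$, with its solutions, and coins for $\alpha$. These determine $\tau_u$ for every $u$. After receiving the replies $\tau$, it halts if $\alpha$ would. Otherwise it asks whether the actual string is among those $u$ for which $\tau_u$ begins with $\tau1$. Whatever its real knowledge base, it receives the replies $\tau_u$ when $A_u$ is true.

Fix $x\in L$ with $|L|\ge2$. A test that is given the coins and the solutions of the $\varphi_u$ for $u\in L$ can compute $(\tau_u)_{u\in L}$ and evaluate the criterion. It needs no other solutions. Its size is bounded by a polynomial in $\lambda$ that does not depend on $c$. When the other formulas come from $\cN$, it accepts with probability at least $\theta$. When they come from $\cU$, its acceptance probability is the blind agent's probability of meeting the criterion at $(x,L)$. By Fact~\ref{fact:replace}, the latter is at least $\theta-2^k\lambda^{-c}\ge\theta-\varepsilon$.
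\end{proof}

\begin{theorem}[Raising One Question]\label{thm:one}
Suppose $\NP\not\subseteq\Ppoly$, and fix $k$ and $m\ge2$. Suppose an efficient procedure, given any $X$ that evokes $Q_k$, outputs with probability at least $\theta$ a question that is evoked by $X$, lies in its vocabulary, and has at most $m$ direct answers. Then
\[
\theta\le\Bigl(1-\frac1m\Bigr)\frac{2^k}{2^k-1}.
\]
A procedure that ignores $X$ achieves $1-1/m$.
\end{theorem}

\begin{proof}
List the direct answers of the output as $B_1,\ldots,B_m$, repeating the last if necessary. Form an agent that asks $?B_1,\ldots,?B_{m-1}$ and stops at the first ``yes.'' (On an inadmissible output, it halts at once.) There is a fixed set $\Sigma$ of $m$ reply strings that this questioning can produce. If a tight $X$ evokes the output, each $\tau_u$ lies in $\Sigma$ and identifies a direct answer true at $w_u$. The $\tau_u$ are then not all equal, since $X$ entails no direct answer.

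Take as the criterion that the $\tau_u$ lie in $\Sigma$ and are not all equal. By Theorem~\ref{thm:blind}, a blind agent meets it with probability at least $\theta-\varepsilon$ on every two-element $L$. Fix its coins, and let $n_1,\ldots,n_m$ count the $u\in\{0,1\}^k$ yielding each string in $\Sigma$. The number of ordered pairs that meet the criterion is $(\sum n_i)^2-\sum n_i^2\le(1-1/m)4^k$. Divide by $2^k(2^k-1)$, average over the coins, and let $\varepsilon\to0$.

For the last claim, ask for the value of $\sum_i a_ip_i$ modulo $m$, with the $a_i$ uniformly random. Two distinct live strings give different values with probability $1-1/m$.
\end{proof}

The bound is less than $1$ whenever $m<2^k$. So, under our assumption, no efficient procedure can be sure of replacing $Q_k$ by an evoked question in the same vocabulary with even one answer fewer. This applies in particular to polynomial-time proof search in any sound calculus for evocation.

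We turn to whole inquiries.

\begin{theorem}[Bound on Inquiries]\label{thm:upper}
For $k\ge4$ and $0\le\ell\le k$, put
\[
r=\ell+2+\bigl\lceil\log\bigl((\ell+1)k\log k\bigr)\bigr\rceil,\qquad
K=\Bigl\lfloor\frac{k-\lceil\log k\rceil}{r}\Bigr\rfloor .
\]
\begin{itemize}
\item[(i)] If $\NP\not\subseteq\Ppoly$, then $V(k,\ell)\le\dfrac1{K+1}+\dfrac5k$.
\item[(ii)] If $\coNP\not\subseteq\NPpoly$, there is a polynomial $P$ with the following property. For every efficient agent there are infinitely many $k$ such that, for every $\ell$, its guarantee obeys this bound even when only knowledge bases of length at most $P(k)$ are considered.
\end{itemize}
\end{theorem}

\begin{proof}
Fix an efficient agent. Apply Lemma~\ref{lem:hard} with $c\ge2$ large enough for the tests described below. For (i), use deterministic tests and take $\lambda\ge2^k$. For (ii), use nondeterministic tests and let $k=\lambda$ be any large value that the lemma provides.

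We construct a sequence of knowledge bases with shrinking live sets. We then show that each step along the sequence lowers the agent's probability of staying within its allowance by nearly its whole guarantee.

\emph{Step 1: The knowledge bases.} Let $D=8k^3$. Fix parities $\chi_1,\ldots,\chi_D$ such that any two distinct strings agree on at most a fraction $\frac12+\frac1{4k}$ of them. Such a list exists: by Hoeffding's inequality, a random list fails for a given nonzero difference with probability at most $e^{-k}$, and there are fewer than $2^k$ differences.

Choose $x\in\{0,1\}^k$ and $i_1,\ldots,i_k\in\{1,\ldots,D\}$ uniformly and independently. For $0\le j\le k$, let
\[
S_j=\{u:\chi_{i_h}(u)=\chi_{i_h}(x)\text{ for all }h\le j\}.
\]
For fixed indices, $S_j$ is the cell containing $x$ in a partition of $\{0,1\}^k$ into at most $2^j$ cells. Hence
\begin{equation}\label{eq:cell}
\E\bigl[1/|S_j|\bigr]\le2^{j-k}.
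\end{equation}

Give each pair $(h,i)$, with $1\le h\le k$ and $1\le i\le D$, its own block of $\lambda$ new atoms. On this block draw two formulas $\varphi_{h,i,0}$ and $\varphi_{h,i,1}$. The formula $\varphi_{h,i,b}$ comes from $\cN$ if $h\le j$, $i=i_h$ and $b\ne\chi_i(x)$. Otherwise it comes from $\cU$. The draws are independent. Put
\[
X_j=\bigl\{(\chi_i(p_1,\ldots,p_k)=b)\to\varphi_{h,i,b}\;:\;h\le k,\ i\le D,\ b\in\{0,1\}\bigr\}.
\]
Then $X_j$ is tight with live set $S_j$. For $u\in S_j$, the world $w_u$ fills block $(h,i)$ with the solution of $\varphi_{h,i,\chi_i(u)}$. The length of $X_j$ is bounded by a fixed polynomial in $k$ and $\lambda$, which supplies $P$.

Let $g$ be the agent's least probability of success at any world of any such base that evokes $Q_k$. It suffices to bound $g$.

Given $X_j$ and its coins, the agent is a finite binary tree. Place each $u\in S_j$ at the leaf reached at $w_u$, and consider the run at $w_x$. By tightness, a question in this run is a lapse iff its side set is empty, and the run settles $Q_k$ iff $x$ is alone at its leaf. Let $G_j$ be the event that the run succeeds. For $S\subseteq S_j$, let $O_j(S)$ be the event that all but at most $\ell$ of its side sets meet $S$. Put $o_j=\Pr[O_j(S_j)]$. This is the probability of at most $\ell$ lapses.

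We use only $j=0,r,\ldots,Kr$. For these, \eqref{eq:cell} gives $\Pr[|S_j|=1]\le1/k$. So
\begin{equation}\label{eq:succ}
o_j\ge\Pr[G_j]\ge g-1/k .
\end{equation}
In Steps 2 and 3, assume $j+r\le Kr$. In particular, $r\le k$.

\emph{Step 2: The agent cannot detect the removal of rivals.} We claim that
\begin{equation}\label{eq:transfer}
o_{j+r}\le\Pr[O_j(S_{j+r})]+1/k .
\end{equation}
The constructions of $X_{j+r}$ and $X_j$ differ only in the $r$ formulas $\varphi_{h,i_h,b}$ with $j<h\le j+r$ and $b\ne\chi_{i_h}(x)$. These come from $\cN$ in the first case and from $\cU$ in the second. The worlds $w_y$ for $y\in S_{j+r}$ use no solutions of these formulas.

Take as further data $x$, the indices, the coins, and all the other formulas with their solutions where they have them. Given the $r$ remaining formulas, a test assembles the base and simulates the run at $w_x$. It accepts if, for all but at most $\ell$ of the questions, there is a $y\in S_{j+r}$ such that $w_y$ agrees with $w_x$ on the earlier questions and disagrees on this one. Its acceptance probability is $o_{j+r}$ under $\cN$ and $\Pr[O_j(S_{j+r})]$ under $\cU$.

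In case (i), the test tries all $y$, of which there are at most $2^k\le\lambda$. In case (ii), it guesses a $y$ for each question, checks that $y\in S_{j+r}$, and builds $w_y$ from the stored solutions. Either way its size is bounded by a polynomial in $\lambda$ that depends only on the agent. Fact~\ref{fact:replace} now gives \eqref{eq:transfer}, since $r\lambda^{-c}\le1/k$.

\emph{Step 3: Success does not survive the removal of rivals.} We claim that
\begin{equation}\label{eq:overlap}
\Pr[G_j\cap O_j(S_{j+r})]\le3/k .
\end{equation}
Condition on $i_1,\ldots,i_j$, the values $\chi_{i_1}(x),\ldots,\chi_{i_j}(x)$, the base $X_j$, and the coins. This fixes $S_j$ and the tree. The distribution of $X_j$ depends on $x$ and the indices only through those first $j$ indices and values. So $x$ remains uniform in $S_j$, and $i_{j+1},\ldots,i_{j+r}$ remain uniform and independent of each other and of $x$. Given $x$, any other member of $S_j$ therefore lies in $S_{j+r}$ with probability at most
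\[
\Bigl(\frac12+\frac1{4k}\Bigr)^r\le2^{1-r}.
\]

Apply Lemma~\ref{lem:thin} with $\rho=2^{1-r}$. The choice of $r$ gives $\kappa\le1/(k\log k)$. Since $\kappa(1+\ln(1/\kappa))$ increases on $(0,1]$, it is at most
\[
\frac{\ln k+1+\ln\log k}{k\log k}\le\frac2k .
\]
By \eqref{eq:cell}, the other term in the lemma has expectation at most $2^{\ell+j-k}\le2^{\ell-r}\le1/k$. This proves \eqref{eq:overlap}.

\emph{Step 4: Summation.} Both $G_j$ and $O_j(S_{j+r})$ are contained in $O_j(S_j)$. By \eqref{eq:succ}, \eqref{eq:transfer} and \eqref{eq:overlap},
\[
o_j\ge\Pr[G_j]+\Pr[O_j(S_{j+r})]-\Pr[G_j\cap O_j(S_{j+r})]\ge o_{j+r}+g-5/k .
\]
Sum over $j=0,r,\ldots,(K-1)r$, and apply \eqref{eq:succ} to $o_{Kr}$. We obtain $1\ge o_0\ge(K+1)(g-5/k)$, as required.
\end{proof}

\begin{theorem}[The Optimal Guarantee]\label{thm:main}
If $\NP\subseteq\Ppoly$, then $V(k,\ell)=1$ for all $k,\ell$. Otherwise the following hold as $k\to\infty$.
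\begin{itemize}
\item[(i)] If $\ell=o(k)$, then $V(k,\ell)=(1+o(1))(\ell+\log k)/k$.
\item[(ii)] If $\ell/k\to\gamma\in(0,1)$ and $1/\gamma$ is not an integer, then $V(k,\ell)\to1/\lceil1/\gamma\rceil$.
\item[(iii)] If $k$ is large and $\ell\le k-4\log k$, then $V(k,\ell)\le\frac12+\frac5k$.
\end{itemize}
The asymptotic values in (i) and (ii) are attained by a single efficient blind agent without advice.
\end{theorem}

\begin{proof}
The first claim is Fact~\ref{fact:omni}. For the rest, take $r$ and $K$ from Theorem~\ref{thm:upper}. Then
\[
r=\ell+\log k+\log(\ell+1)+\log\log k+O(1)=(1+o(1))(\ell+\log k).
\]
Since $K+1>(k-\lceil\log k\rceil)/r$, we get the upper bound in (i). In (ii), $K+1$ is eventually $\lfloor1/\gamma\rfloor+1=\lceil1/\gamma\rceil$. In (iii), $r\le k-\lceil\log k\rceil$, so $K\ge1$.

For the lower bounds, use the agent of Lemma~\ref{lem:small} when $\ell\le(\log k)^2$, and that of Lemma~\ref{lem:large} otherwise. The former has the guarantee required in (i). The latter has guarantee at least $(1-3/k)/\lceil(1+o(1))k/\ell\rceil$. In (i), this is $(1-o(1))(\ell+\log k)/k$, because $\ell>(\log k)^2$. In (ii), it tends to $1/\lceil1/\gamma\rceil$.
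\end{proof}

\section{Example}\label{sec:example}

Suppose an agent must settle the truth values of two atoms and is allowed no lapses. Assuming $\NP\not\subseteq\Ppoly$, we show that $V(2,0)=3/7$.

By Theorem~\ref{thm:blind}, it suffices to consider blind agents. Call the four direct answers $a,b,c,d$. A question on which all the answers still in play agree is always a lapse, and may be deleted. An agent that asks nothing never succeeds. Up to relabeling, six plans remain. We write them with a bar for each question. Thus $(a|b)|cd$ first separates $\{a,b\}$ from $\{c,d\}$, and asks a second question only in the first case.

The table gives each plan's probability of success, in twelfths, when the labels are permuted at random. This depends only on the number of live answers.

\begin{center}
\begin{tabular}{l|ccc}
Plan & Two live & Three live & Four live\\ \hline
$ab|cd$ & 8 & 4 & 0\\
$a|bcd$ & 6 & 3 & 3\\
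$(a|b)|cd$ & 4 & 6 & 6\\
$(a|b)|(c|d)$ & 0 & 8 & 12\\
$a|(b|cd)$ & 3 & 7 & 6\\
$a|(b|(c|d))$ & 3 & 5 & 12
\end{tabular}
\end{center}

For instance, with two live answers, $(a|b)|cd$ succeeds exactly when the true answer is $c$ or $d$ and its rival is $a$ or $b$. That covers four of the twelve ordered pairs.

Mix the first, third and sixth plans with probabilities $7/21$, $10/21$ and $4/21$. The probability of success is then $3/7$ in every column. Conversely, weight the columns by $3/7$, $3/7$ and $1/7$. No plan has weighted probability above $3/7$, so no mixture guarantees more.

An omniscient agent handles this problem perfectly with at most two questions. Yet for every efficient agent and every $\varepsilon>0$, there is a knowledge base and a world at which it lapses or leaves the question unsettled with probability at least $4/7-\varepsilon$.

\section{Conclusion}\label{sec:concl}

A calculus of erotetic defeat specifies which questions an agent may ask. Unless $\NP\subseteq\Ppoly$, no efficient agent can reliably meet that specification over all propositional knowledge bases while keeping to their vocabulary. We have determined asymptotically how close such an agent can come, and the optimum requires no reasoning about the knowledge base.

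These are worst-case results, and they leave a designer several options. One is to restrict the knowledge base to a tractable fragment. With Horn clauses, for example, the procedure of Fact~\ref{fact:omni} runs in polynomial time. Another is to give up guarantees over all knowledge bases. A third is to let a question be defeated only by answers that the agent can feasibly derive. Forgiving a few violations is not enough: a constant probability of success requires an allowance linear in $k$.

Several questions remain. We have not located the transitions between the steps of the staircase to within a constant number of lapses. We do not know whether hard knowledge bases of size polynomial in $k$ follow from $\NP\not\subseteq\Ppoly$ alone. It would also be useful to find the optimal guarantee when the agent must name the answer, and when it may use fresh atoms but must ask only strongly implied questions.

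\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Ben Daniel, S. (2026a). Constant-probability witness isolation implies $\mathrm{NP}\subseteq\mathrm{P/poly}$. arXiv:2609.29302.
\item Ben Daniel, S. (2026b). Near-inverse-linear barriers for explicit affine witness isolation. arXiv:2610.11432.
\item Cordes, M. (2021). Calculizing classical inferential erotetic logic. \emph{Review of Symbolic Logic}, 14(4).
\item Dell, H., Kabanets, V., van Melkebeek, D., and Watanabe, O. (2013). Is Valiant--Vazirani's isolation probability improvable? \emph{Computational Complexity}, 22, 345--383.
\item Drucker, A. (2015). New limits to classical and quantum instance compression. \emph{SIAM Journal on Computing}, 44, 1443--1479.
\item Friedman, J. (2017). Why suspend judging? \emph{No\^us}, 51, 302--326.
\item Karp, R. M., and Lipton, R. J. (1980). Some connections between nonuniform and uniform complexity classes. \emph{Proceedings of STOC}, 302--309.
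\item Ko, K.-I. (1983). On self-reducibility and weak P-selectivity. \emph{Journal of Computer and System Sciences}, 26, 209--221.
\item Kudria, S., and Luo, J. (2026). Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497.
\item Lipton, R. J., and Young, N. E. (1994). Simple strategies for large zero-sum games with applications to complexity theory. \emph{Proceedings of STOC}, 734--740.
\item Millson, J. (2019). A cut-free sequent calculus for defeasible erotetic inferences. \emph{Studia Logica}, 107, 1279--1314.
\item Millson, J. (2020). A defeasible calculus for zetetic agents. \emph{Logic and Logical Philosophy}. DOI: 10.12775/LLP.2020.019.
\item Rudich, S. (1997). Super-bits, demi-bits, and NP/qpoly-natural proofs. \emph{Proceedings of RANDOM}, 85--93.
\item Valiant, L. G., and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47, 85--93.
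\item Whitcomb, D. (2017). One kind of asking. \emph{Philosophical Quarterly}, 67, 148--168.
\item Wi\'sniewski, A. (1994). Erotetic implications. \emph{Journal of Philosophical Logic}, 23, 173--195.
\item Wi\'sniewski, A. (1995). \emph{The Posing of Questions: Logical Foundations of Erotetic Inferences}. Kluwer.
\item Wi\'sniewski, A. (2016). An axiomatic account of question evocation: The propositional case. \emph{Axioms}, 5(2), 14.
\item Yap, C. K. (1983). Some consequences of non-uniform conditions on uniform classes. \emph{Theoretical Computer Science}, 26, 287--300.
\end{list}

\end{document}
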